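# How Much Delay Replaces a Perfect Forecast? Tight Bounds for Renewable Energy Allocation with I.I.D. Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the model of Neely, Saber Tehrani, and Dimakis, a supplier serves delay tolerant consumers from a random renewable source and buys any shortfall on a spot market. We ask what deadline a causal supplier needs in order to pay no more, on average, than a clairvoyant who knows the entire future and has a deadline of $d\ge2$ slots. Supply, demand, and price are bounded and i.i.d. over slots, but may be dependent within a slot.

When the price takes two values, the worst case answer is exactly $d^2$. An age threshold rule that uses no probabilities achieves this. With deadline $d^2-1$, no causal algorithm has a bounded cost ratio, even if it knows the distribution.

With $k\ge2$ price values, and mean demand at least a small fixed fraction of peak capacity, the answer is $\Theta(kd^2)$. It falls to exactly $1+k(d-1)$ if demand is independent of supply and price. For arbitrary known distributions with the same bound on mean demand, the worst case additive excess at deadline $D$ is $e^{-\Theta(D)}$ whenever $Cd\ln d\le D\le d^2/2$, for a constant $C$.

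## I. Introduction

A supplier of wind or solar energy can cope with uncertainty by improving its forecasts or by asking its consumers to wait longer. This paper determines how much waiting is needed to replace a perfect forecast.

Papavasiliou and Oren [2] treated the scheduling of deferrable loads by dynamic programming. Neely, Saber Tehrani, and Dimakis [1] gave a Lyapunov algorithm with worst case delay $D$ whose cost, for i.i.d. inputs, is within $O(1/D)$ of the least cost of any stable policy. They also compared it with a policy that sees one frame ahead, and noted that this differs from knowing the whole future. Both guarantees have an additive error. They do not say whether a causal supplier ever catches up with a clairvoyant, or even comes within a constant factor.

We use the model of [1]. On slot $t\in\{0,1,2,\ldots\}$ the renewable supply is $s(t)\in[0,s_{max}]$, the new demand is $a(t)\in[0,a_{max}]$, and the price is $\gamma(t)\in[0,\gamma_{max}]$. The supplier buys $x(t)\in[0,x_{max}]$, where $x_{max}\ge a_{max}$. There is no storage, requests are served in FIFO order, and the backlog obeys

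$$Q(t+1)=\max[Q(t)-s(t)-x(t),0]+a(t),\qquad Q(0)=0. \tag{1}$$

Under deadline $D$, the requests of slot $t$ must be served during slots $t+1,\ldots,t+D$. A *causal* algorithm may randomize, but uses only present and past inputs. Its cost is

$$\bar c=\limsup_{n\to\infty}\frac1n\sum_{t<n}\mathbb E\{\gamma(t)x(t)\}.$$

Let $c_d^*$ be the time average cost of a clairvoyant with deadline $d$. Our main results for i.i.d. inputs are as follows.

| Inputs | Deadline giving $\bar c\le c_d^*$ | $\bar c/c_d^*$ is unbounded if |
|---|---|---|
| Two prices | $d^2$ | $D<d^2$ |
| $k$ prices, mean demand bounded below | $O(kd^2)$ | $D<d+(k-1)d(d-1)$ |
| $k$ prices, demand independent of supply and price | $1+k(d-1)$ | $D<1+k(d-1)$ |

The algorithms need the list of possible prices and, in the second row, the bound on mean demand. The lower bounds hold even for algorithms that know the distribution.

Paying for missing information with extra resources goes back to Bulow and Klemperer [6]. The closest work that we know is by Brustle, Correa, Dütting, and Verdugo [7], who compare an online choice among $m$ i.i.d. values with the best of $n$ values. For unrestricted distributions no finite $m$ gives an exact match, while $m=\Theta(n\log\log(1/\delta))$ gives a factor $1+\delta$. That problem has one item and no queue. Our rule for independent demand is a queueing analogue of the block thresholds of [8].

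With a single price, buying only at the deadline is optimal; see Bitar and Xu [3]. Regret against hindsight for trading with storage is studied in [9], and lookahead benchmarks on adversarial paths in [4], [5]. These three works bound inventory or backlog rather than delay.

The distinction between delay and backlog explains the square. To use renewable energy as well as the clairvoyant does, a supplier must sometimes hold $d$ slots of peak demand. A lull can then follow, in which demand stops and supply drops to $1/d$ of that peak. The clairvoyant empties its queue cheaply beforehand. The causal supplier needs $d^2$ slots to drain it. An interleaving argument shows that no two-price distribution is worse.

Section II presents the age threshold algorithm, and Section III proves the lower bounds. Section IV treats many prices, and Section V treats arbitrary price distributions.

## II. The Age Threshold Algorithm

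Throughout, $d\ge2$ and $[y]^+=\max[y,0]$. Let $A(t)=\sum_{\tau=0}^t a(\tau)$, and let $Y(t)$ be the total demand served through slot $t$. Both are zero for $t<0$. Then $Q(t+1)=A(t)-Y(t)$, and deadline $D$ means $Y(t)\ge A(t-D)$.

### A. The Clairvoyant Benchmark

Let $C_n$ be the least cost of serving the requests of slots $0,\ldots,n-1$ with deadline $d$ when the whole sample path is known. Define $c_d^*=\lim_n \mathbb E\{C_n\}/n$.

Given a capacity process $\mu(t)$, a *partial schedule* serves parts of the requests within their deadlines, using at most $\mu(t)$ on slot $t$. Let $U_n(\mu)$ be the least amount of the first $n$ slots' requests that it can leave unserved.

Restricting a schedule to a subset of requests gives a schedule. Hence, for stationary inputs, $\mathbb E\{U_n\}$ is superadditive, and

$$\ell_d(\mu):=\lim_n\frac{\mathbb E\{U_n(\mu)\}}n=\sup_n\frac{\mathbb E\{U_n(\mu)\}}n. \tag{2}$$

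**Lemma 1 (Clairvoyant Cost).** Let $\mu^p(t)=s(t)+x_{max}1_{\{\gamma(t)\le p\}}$. For stationary inputs,

$$c_d^*=\int_0^{\gamma_{max}}\ell_d(\mu^p)\,dp.$$

*Proof.* This is the greedy principle for polymatroids [10]. The cost of a schedule is the integral over $p$ of the amount it buys at prices above $p$. That amount is at least $U_n(\mu^p)$.

For equality, regard each slot's renewable supply and market offer as sources in a flow network, the former with price zero. Open the sources in order of price, augmenting to a maximum flow each time. An augmenting path never reduces the amount drawn from a source. The final flow therefore draws the maximum possible amount at prices up to $p$, for every $p$ at once. It serves all requests because $x_{max}\ge a_{max}$. Take expectations and limits. ∎

### B. Target Curves

All our algorithms have the following form. Each slot has a price class $j(t)\in\{1,\ldots,k\}$. There are causally computed target curves

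$$A(t-1)=F_0(t)\ge F_1(t)\ge\cdots\ge F_k(t),$$

all zero for $t<0$. The algorithm uses the renewable supply and then buys toward the target of the current class:

$$x(t)=\min\big\{x_{max},\,[F_{j(t)}(t)-Y(t-1)-s(t)]^+\big\}. \tag{3}$$

For $0\le i\le k$, define

$$\mu_i(t)=s(t)+x_{max}1_{\{j(t)\le i\}},\qquad x_i(t)=x(t)1_{\{j(t)>i\}}.$$

Let $H_i$ be the limit superior of the time averages of $\mathbb E\{x_i(t)\}$.

**Lemma 2 (Comparison).** On every sample path, rule (3) has the following properties.

a) If $F_k$ increases by at most $x_{max}$ per slot, then $Y(t)\ge F_k(t)$ for all $t$.

b) Fix $i<k$. Suppose $G(-1)=0$ and, for $0\le t<n$,

$$F_{i+1}(t)\le G(t)\le F_i(t),\qquad G(t)\le G(t-1)+\mu_i(t)+e(t),$$

where $e(t)\ge0$. Then $\sum_{t<n}x_i(t)\le\sum_{t<n}e(t)$.

*Proof.* By (3) and the ordering of the curves, for every $i$,

$$Y(t)\ge\min\{F_i(t),\,Y(t-1)+\mu_i(t)\}. \tag{4}$$

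Taking $i=k$ proves (a) by induction. For (b), let $P(t)=[G(t)-Y(t)]^+$. It suffices to show

$$x_i(t)+P(t)\le P(t-1)+e(t).$$

If $x_i(t)=0$, this follows from (4) and $G\le F_i$. If $x_i(t)>0$, then

$$Y(t)=Y(t-1)+\mu_i(t)+x_i(t)\le F_{i+1}(t)\le G(t).$$

Thus $x_i(t)+P(t)=G(t)-Y(t-1)-\mu_i(t)$, which is at most $P(t-1)+e(t)$. ∎

The sequence $G$ may depend on the future, and a different one may be used for each $i$.

### C. The Algorithm

Suppose the price takes values $0\le p_1<\cdots<p_k$, and let $j(t)$ be the index of $\gamma(t)$. With $p_0=0$,

$$\gamma(t)x(t)=\sum_{i=0}^{k-1}(p_{i+1}-p_i)x_i(t),\qquad c_d^*=\sum_{i=0}^{k-1}(p_{i+1}-p_i)\ell_d(\mu_i). \tag{5}$$

Choose ages $1=\tau_0<\tau_1<\cdots<\tau_k$, and use (3) with $F_i(t)=A(t-\tau_i)$. In words: *at price $p_j$, buy only for requests that have waited at least $\tau_j$ slots.*

**Theorem 1 (Matching the Clairvoyant).** Suppose the price takes at most $k$ known values. The algorithm has worst case delay at most $\tau_k$ on every sample path. It satisfies

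$$\frac1n\sum_{t<n}\mathbb E\{\gamma(t)x(t)\}\le c_d^*\qquad\text{for all }n\ge1$$

in each of the following cases.

a) The vector $(s(t),a(t),\gamma(t))$ is i.i.d. over slots, and $\tau_i=d^i$.

b) The processes $a(\cdot)$ and $(s(\cdot),\gamma(\cdot))$ are stationary and independent of each other, and $\tau_i=1+i(d-1)$.

With two prices, the rule in (a) buys at the low price from age $d$ and at the high price at age $d^2$. Part (b) allows arbitrary correlations over time. If prices instead range over $[\gamma_{min},\gamma_{max}]$ with $\gamma_{min}>0$, rounding them up to $k$ geometrically spaced values gives cost at most $(\gamma_{max}/\gamma_{min})^{1/k}c_d^*$.

### D. Proof of Theorem 1

The delay bound is Lemma 2(a). For the cost, fix $i<k$ and $n$.

Consider any assignment of parts of the first $n$ slots' requests to the capacity $\mu_i$ that serves them only at ages $\tau_i,\ldots,\tau_{i+1}$. Drop each unserved part at age $\tau_{i+1}$. Let $e(t)$ be the amount dropped on slot $t$, and let $G(t)$ be the total served or dropped through slot $t$. These satisfy the hypotheses of Lemma 2(b). By (5), it suffices to find such an assignment whose expected unserved amount is at most $n\ell_d(\mu_i)$.

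*Part (a).* Split the slots into residue classes modulo $\tau_i$. Read in order, each class is an i.i.d. sequence with the original distribution, including the dependence within a slot.

In each class, use an optimal partial schedule with a deadline of $d$ steps of that class. A request is then served at one of the ages

$$\tau_i,\ 2\tau_i,\ \ldots,\ d\tau_i=\tau_{i+1}.$$

If a class contains $n'$ of the first $n$ slots, its expected unserved amount is at most $n'\ell_d(\mu_i)$ by (2). Sum over the classes.

*Part (b).* The process $(a(t),\mu_i(t+\tau_i-1))$ has the same law as $(a(t),\mu_i(t))$. An optimal partial schedule with deadline $d$ for the former serves at the true ages $\tau_i,\ldots,\tau_i+d-1=\tau_{i+1}$. Apply (2). ∎

## III. Lower Bounds on the Deadline

**Theorem 2 (Necessary Deadlines).** Let $a_{max}=x_{max}=\gamma_{max}=1$, $s_{max}=2$, $k\ge2$, and $K>0$. In each case below there is an i.i.d. distribution with $\mathbb E\{a(t)\}\ge1/2$ and $c_d^*>0$ for which the stated bound holds for every causal algorithm with deadline $D$.

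a) If $D<d+(k-1)d(d-1)$, it has $k$ prices and $\bar c\ge Kc_d^*$.

b) If $D<1+k(d-1)$, it has $k$ prices, constant demand, and $\bar c\ge Kc_d^*$.

c) If $d\le D\le d^2/2$, it has two prices and $\bar c\ge c_d^*+2^{-21D}$.

For $k=2$, the condition in (a) is $D<d^2$. One extra slot therefore lowers the worst case ratio from infinity to at most one. The distributions use rare events and widely separated prices.

### A. The Distributions

Let $1/(20k)\ge\eta_1\ge\cdots\ge\eta_k>0$ and $0<p_1<\cdots<p_k=1$. Each slot independently has one of the following types.

| Type | $s$ | $a$ | $\gamma$ | Probability |
|---|---|---|---|---|
| $0$ | $2$ | $1$ | $p_k$ | $1-\sum_j\eta_j$ |
| $j=1,\ldots,k-1$ | $0$ | $1$ | $p_j$ | $\eta_j$ |
| $k$ (lull) | $1/d$ | $0$ | $p_k$ | $\eta_k$ |

In the *constant demand variant*, type $k$ has $s=0$ and $a=1$ instead. In both versions $c_d^*>0$, because $d+1$ consecutive slots of type 1 force a purchase.

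**Lemma 3 (Clairvoyant Upper Bound).** We have $c_d^*\le(4k)^d\sum_{j=1}^{k-1}p_j\eta_j^d$. In the variant, the same holds with the sum running to $k$.

*Proof.* Serve in FIFO order with capacity $\mu_i$, and count late service as no service. Suppose part of $a(u)$ is late. Let $v\le u$ be the last slot after whose service no earlier request was waiting. Then

$$\sum_{t=v+1}^{u+d}\mu_i(t)<\sum_{t=v}^{u}a(t). \tag{6}$$

Give a slot score $+1$ if its type exceeds $i$, score $-1$ if its type is 0, and score 0 otherwise. Its capacity is at least one minus its score. Since $a(t)\le1$, (6) forces the $N=u-v+d$ slots on its left side to have total score at least $d$.

Put $z=1/(4k\eta_{i+1})>1$. For one slot,

$$\mathbb E\{z^{\text{score}}\}\le k\eta_{i+1}z+k\eta_1+1/z\le1/2.$$

Markov's inequality bounds the probability of (6) by $z^{-d}2^{-N}$. Summing over $N\ge d$ gives $\ell_d(\mu_i)\le(4k\eta_{i+1})^d$.

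In the version with lulls, $\mu_{k-1}(t)\ge\max[a(t),1/d]$ on every slot. Hence (6) is impossible for $i=k-1$, and $\ell_d(\mu_{k-1})=0$. Now use (5). ∎

A *pattern* is one slot of type 0 followed by phases $1,\ldots,k$, where phase $j$ consists of $n_j\ge1$ slots of type $j$. Its length is $N=1+\sum_jn_j$.

**Lemma 4 (Causal Lower Bound).** Suppose that, whenever the pattern occurs, the deadline forces at least $y$ units to be bought during its phases. Then every causal algorithm has

$$\bar c\ge\frac{y}{2N}\,\min_j\Big(p_j\prod_{i\le j}\eta_i^{n_i}\Big).$$

*Proof.* Divide time into blocks of $N$ slots. Fix a block, and condition on the earlier inputs and on the algorithm's random seed. Let $y_j$ be the amount bought in phase $j$ if the block equals the pattern. Then $\sum_jy_j\ge y$.

By causality, the same amount $y_j$ is bought at price $p_j$ whenever the block agrees with the pattern through phase $j$. This event has probability at least $\frac12\prod_{i\le j}\eta_i^{n_i}$. Sum over phases and blocks. ∎

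### B. Proof of Theorem 2

*Part (a).* Take $n_j=d-1$ for $j<k$ and $n_k=D$. The pattern brings $1+(k-1)(d-1)$ units of demand, all of which must be served during its phases. The renewable supply during the phases is $D/d$. By the assumption on $D$, at least $1/d$ must be bought.

Let $\eta_j=\eta^{d^{j-1}}$ for small $\eta>0$. Choose the prices so that $p_k=1$ and $p_j\prod_{i\le j}\eta_i^{n_i}$ has the same value $\kappa$ for every $j$. These prices are increasing. For $j<k$ the product equals $\eta^{d^j-1}$, so $p_j\eta_j^d=\kappa\eta$. Lemmas 3 and 4 give

$$c_d^*\le k(4k)^d\kappa\eta,\qquad \bar c\ge\frac{\kappa}{2dN}.$$

The ratio exceeds $K$ when $\eta$ is small enough.

*Part (b).* Use the variant, with $n_j=d-1$ for all $j$. The first request of the pattern sees no renewable supply for $k(d-1)\ge D$ slots, so one unit must be bought. Choose probabilities and prices by the same formulas. Now $p_j\eta_j^d=\kappa\eta$ for $j=k$ as well, and the same two bounds apply.

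*Part (c).* Use the version with lulls, with $k=2$, $\eta_1=\eta_2=\eta=2^{-12}$, and $p_1=\eta^D$. Take $n_1=\lfloor D/d\rfloor\le d/2$ and $n_2=D$. The demand $n_1+1$ exceeds the supply $D/d$ by at least $1/d$, and $N\le d^2$. Therefore

$$\bar c\ge\frac{\eta^{D+d/2}}{2d^3},\qquad c_d^*\le\eta^D(8\eta)^d=\eta^{D+d/2}8^{-d}.$$

Since $4d^3\le8^d$, the difference is at least $\eta^{D+d/2}8^{-d}=2^{-12D-9d}\ge2^{-21D}$. ∎

## IV. Many Price Values

For $k\ge3$, the deadline $d^k$ of Theorem 1(a) can be far above the lower bound. We close this gap to a constant factor by using both backlog and age.

From now on, choose the unit of energy so that $s_{max}+x_{max}=1$. Suppose we know a number $\epsilon>0$ with $\mathbb E\{a(t)\}\ge\epsilon$, as one may when tuning the algorithm of [1]. Set

$$r=\frac{\epsilon}{8d},\qquad h=4d+6\ln\frac4\epsilon,\qquad q_i=1+2ih.$$

Use rule (3) with the following curves for $1\le i\le k$:

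$$F_i(t)=\Big[\max_{0\le u\le t}\big(A(u)-[q_i-r(t-u)]^+\big)\Big]^+. \tag{7}$$

At price $p_i$, the backlog tolerated at or ahead of a request starts at $q_i$ and shrinks by $r$ per slot. This steady pressure is borrowed from the delay-aware virtual queue of [1], with its rate reduced by a factor of order $d$.

**Theorem 3 (Many Prices).** Suppose the price takes at most $k$ known values. On every sample path, this algorithm has worst case delay at most

$$D=\lceil q_k/r\rceil=O\big(kd\,(d+\ln(1/\epsilon))/\epsilon\big).$$

If the input is i.i.d. over slots and $\mathbb E\{a(t)\}\ge\epsilon$, then $\bar c\le c_d^*$.

*Proof.* See Appendix B. ∎

In these units, the distributions of Theorem 2 have mean demand at least $1/6$. Hence the required deadline is $\Theta(kd^2)$ for each fixed $\epsilon\le1/6$.

## V. Arbitrary Price Distributions

By Theorem 2, no finite deadline gives a bounded ratio when the number of prices is unrestricted. The additive excess can still be very small. Since $c_d^*$ is at least the stability optimum, the theorem of [1] bounds this excess by $O(1/D)$. It can in fact be made exponentially small.

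**Theorem 4 (Additive Excess).** For each $\epsilon>0$ there is a constant $C$ with the following property. Suppose the input is i.i.d. over slots with a known distribution, $\mathbb E\{a(t)\}\ge\epsilon$, and $D\ge Cd\ln d$. Then some causal algorithm with worst case delay at most $D$ has

$$\bar c\le c_d^*+2\gamma_{max}e^{-\epsilon^2D/2}.$$

*Proof.* See Appendix C. ∎

Together with Theorem 2(c), this shows that the worst case excess is $e^{-\Theta(D)}$ throughout $Cd\ln d\le D\le d^2/2$, for fixed $\gamma_{max}$ and $\epsilon\le1/6$. In the single item problem [7], the relative error is doubly exponentially small in the factor by which the horizon is extended. With hard deadlines, a lull of length $D$ rules out such decay of the additive excess in this range.

## VI. Conclusions

For i.i.d. inputs with two prices, squaring the deadline replaces a perfect forecast, and no shorter deadline guarantees any finite cost ratio. The square comes from dependence between demand and the available supply, since independent demand needs only $2d-1$ slots. With $k$ prices and mean demand bounded below, the required deadline has order $kd^2$. We have not determined the exact threshold for $k\ge3$, or whether the bound on mean demand can be removed from Theorem 3.

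## Appendix A – Random Walk Estimates

We use Kingman's inequality [11]. If i.i.d. increments $X$ satisfy $\mathbb E\{e^{\vartheta X}\}\le1$ with $\vartheta>0$, then their partial sums ever reach $y>0$ with probability at most $e^{-\vartheta y}$.

Let $(a(t),\mu(t))\in[0,1]^2$ be i.i.d. Put $X(t)=a(t)-\mu(t)$ and $m=\mathbb E\{X\}$. The *clipped walk* of width $b$ starts at $W(-1)=0$ and follows

$$W(t)=\min\{[W(t-1)+X(t)]^+,b\}.$$

Its overflow is $o(t)=[W(t-1)+X(t)-b]^+$, and its underflow is $o'(t)=[-W(t-1)-X(t)]^+$. Their mean rates $\bar o,\bar o'$ exist because $W(t)$ is stochastically increasing. They satisfy $\bar o-\bar o'=m$. Let $g_b=\min\{\bar o,\bar o'\}$, so that $\bar o=[m]^++g_b$.

For $m<0$, let $\theta=\sup\{\vartheta\ge0:\mathbb E\{e^{\vartheta X}\}\le1\}\in(0,\infty]$. For $m>0$, define $\theta$ in the same way from $-X$.

**Lemma 5 (Overflow).**

a) If $m\ne0$, then

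$$\frac{|m|}{e^{\theta(b+2)}-1}\le g_b\le\frac{|m|}{e^{\theta b}-1}.$$

b) For every $m$, we have $g_b\le g_d/2$ when $b\ge2d+4$.

c) We have $\ell_d(\mu)\ge[m]^++g_d$. Also, $g_b$ is continuous in $X$ with respect to the $L^1$ norm.

*Proof.* For (a), suppose $m<0$; the other case follows by considering $b-W$. If $\theta=\infty$, then $X\le0$ and $g_b=0$. Otherwise $\mathbb E\{e^{\theta X}\}=1$, and

$$e^{\theta(W(t-1)+X(t))}-e^{\theta W(t)}=e^{\theta b}(e^{\theta o(t)}-1)-(1-e^{-\theta o'(t)}).$$

The left side has time average expectation zero. Since $o,o'\in[0,1]$, we obtain $e^{\theta b}\bar o\le\bar o'\le e^{\theta(b+2)}\bar o$. Substitute $\bar o'=\bar o+|m|$.

Part (b) follows from (a) if $m\ne0$. If $m=0$, the same calculation with $(W-b/2)^2$ gives $2bg_b\le\mathbb E\{X^2\}\le2(b+1)g_b$, which suffices.

For (c), let $W'(t)\in[0,b]$ start at zero and satisfy $W'(t)\ge W'(t-1)+X(t)-e(t)$ with $e(t)\ge0$. Then

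$$o(t)+[W(t)-W'(t)]^+\le[W(t-1)-W'(t-1)]^++e(t),$$

so the total overflow is at most $\sum e(t)$.

For the first claim, take $b=d$ and let $W'$ be the backlog of a partial schedule that discards its unserved parts on arrival. For the second, let $W'$ be the clipped walk of other increments $X'$ and take $e=|X-X'|$. ∎

Let $w_d(\mu)=\ell_d(\mu)-m$. This is the rate of unused capacity in an optimal partial schedule.

**Lemma 6 (Doubling the Deadline).** We have $w_{2d}(\mu)\le(1-\ell_d(\mu))\,w_d(\mu)$.

*Proof.* FIFO service with dropping at age $d$ attains $\ell_d(\mu)$, by the case $k=1$ of Section II-D with $\mu$ in place of $s$. Its backlog increases if the system is started earlier, as in Loynes' construction [12]. Hence its expected unserved demand and unused capacity per slot converge to $\ell_d$ and $w_d$.

Run this schedule separately on the even slots and on the odd slots. All delays are at most $2d$. The unserved part of $a(t)$ and the unused part of $\mu(t+1)$ are independent and lie in $[0,1]$. Matching them serves an extra amount that is at least their product. Thus $\ell_{2d}\le\ell_d-\ell_dw_d$. Subtract $m$. ∎

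**Lemma 7 (Lulls).** Let $\xi(t)\in[0,1]$ be i.i.d. with mean at least $\epsilon$, and let $r=\epsilon/(8d)$. Define

$$M_\xi(t)=\max_{0\le u\le t}\sum_{\tau=u+1}^t(r-\xi(\tau)),\qquad \rho_\xi=\Pr[\xi\le2r].$$

Then $\Pr[M_\xi(t)>y]\le e^{-y/2}\rho_\xi^d$ for all $y\ge4d$.

*Proof.* Write $\rho=\rho_\xi$. Since $e^{-\xi}\le1-\xi/2$, Kingman's inequality applies with $\vartheta=1$ and gives the bound $e^{-y}$.

The probability is also at most $\rho^{y/2}$. If $\rho>1/4$, this follows from the first bound. If $\rho=0$, then $M_\xi=0$. Otherwise, choose $\vartheta$ with $e^{\vartheta r}=\rho^{-1/2}$. Then $\mathbb E\{e^{\vartheta(r-\xi)}\}\le2\sqrt\rho\le1$, and Kingman's inequality gives $\rho^{y/(2r)}\le\rho^{y/2}$.

The geometric mean of the two bounds proves the lemma. ∎

## Appendix B – Proof of Theorem 3

The curves (7) are ordered and lie below $A(t-1)$. They increase by at most $\max[r,a_{max}]=a_{max}$ per slot, and $F_k(t)\ge A(t-D)$. Lemma 2(a) gives the delay bound.

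By (5), it remains to prove $H_i\le\ell_d(\mu_i)$ for each $i<k$. Since $q_1\ge2d+2rd$, we have $F_1(t)\le A(t-2d)$. Applying Lemma 2(b) to a partial schedule with deadline $2d$ gives

$$H_0\le\ell_{2d}(\mu_0)\le\ell_d(\mu_0). \tag{8}$$

Now fix $i\ge1$ and write $\mu=\mu_i$. Let $W$ be the clipped walk of width $h$ for $X=a-\mu$. Note that $A(t)-W(t)$ increases by at most $\mu(t)+o(t)$ on slot $t$, and that $e^{-h/2}\le\epsilon/8$.

**Case 1: $\mathbb E\{\mu\}\ge\mathbb E\{a\}$.** Let $W^u$ be the clipped walk of width $h$ with increments $r-\mu(t)$, started at $W^u(u)=0$. Set

$$G(t)=\Big[\max_{0\le u\le t}\big(A(u)-[q_i+W(u)+W^u(t)-r(t-u)]^+\big)\Big]^+.$$

Then $F_{i+1}\le G\le F_i$.

On slot $t$, a term with $u<t$ grows by at most $\mu(t)$ plus the overflow of $W^u$. That overflow is at most 1, and is zero unless $M_\mu(t)>h$. The new term $u=t$ exceeds $G(t-1)$ by at most $\mu(t)+o(t)$. Lemmas 2, 5(b), and 7 give

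$$H_i\le\tfrac12g_d+\tfrac\epsilon8\rho_\mu^d.$$

On the other hand, $\ell_d(\mu)\ge g_d$ by Lemma 5(c), and

$$\ell_d(\mu)\ge\mathbb E\Big\{\Big[a(0)-\sum_{t=1}^d\mu(t)\Big]^+\Big\}\ge\tfrac{3\epsilon}4\rho_\mu^d.$$

Hence $H_i\le\ell_d(\mu)$.

**Case 2: $\epsilon/2\le\mathbb E\{\mu\}<\mathbb E\{a\}$.** Set

$$G(t)=\max\{A(t)-q_i-W(t),\,F_{i+1}(t)\}.$$

Again $F_{i+1}\le G\le F_i$. If the second entry is positive and exceeds the first, then (7) implies $M_a(t)>h$. Lemma 2 therefore applies with $e(t)=o(t)+1_{\{M_a(t)>h\}}$, and

$$H_i-m\le\tfrac12g_d+\tfrac\epsilon8\rho_a^d.$$

Lemma 5(c) gives $w_d(\mu)\ge g_d$. Also, a slot can serve only the requests of the preceding $d$ slots. These total at most $2rd=\epsilon/4$ with probability at least $\rho_a^d$, so

$$w_d(\mu)\ge\rho_a^d\,\mathbb E\{[\mu-\epsilon/4]^+\}. \tag{9}$$

The right side is at least $\frac\epsilon4\rho_a^d$. Thus $H_i\le m+w_d(\mu)=\ell_d(\mu)$.

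**Case 3: $\mathbb E\{\mu\}<\epsilon/2$.** Define

$$w=w_d(\mu),\qquad \nu=x_{max}\Pr[j(t)\le i],\qquad \pi=\limsup_t\Pr[Q(t)<q_i+1].$$

If $Q(t)\ge q_i+1$ and $j(t)\le i$, the algorithm buys $x_{max}$. Since $Q(t)$ is independent of slot $t$, (8) gives $H_i\le\ell_{2d}(\mu_0)-\nu(1-\pi)$.

Adding capacity at rate $\nu$ serves at most $\nu$ more, so $w_{2d}(\mu_0)\le w_{2d}(\mu)$. Using Lemma 6 and $\ell_d(\mu)\ge m\ge\epsilon/2$, we obtain

$$H_i-m\le w_{2d}(\mu_0)+\nu\pi\le(1-\epsilon/2)w+\nu\pi. \tag{10}$$

We next bound $\pi$. With $\lambda=\mathbb E\{a\}$, we have $m\ge\lambda/2$ and $\mathbb E\{X^2\}\le3\lambda/2$. The inequality $e^y\le1+y+y^2$ for $|y|\le1$ then gives

$$\theta\ge1/3,\qquad \mathbb E\{e^{-X/6}\}\le1-\epsilon/24.$$

Suppose $Q(t)<q_i+1$. If nothing was bought in a class above $i$ before slot $t$, then $Q(t)\ge\sum_{\tau<t}X(\tau)$. The probability of this case tends to zero.

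Otherwise, let $v<t$ be the last slot with such a purchase, and put $S_v=\sum_{v<\tau<t}X(\tau)$. Since $0<Y(v)\le F_{i+1}(v)$, we have $Q(v+1)\ge q_{i+1}-M_a(v)$. Also $Q(t)\ge Q(v+1)+S_v$. Therefore $M_a(v)>2h-1+S_v$.

It follows that some $v<t$ has $S_v\le-(h-1)$, or some $v<t$ has $M_a(v)>h+[S_v]^+$. Kingman's inequality bounds the first event by $e^{-\theta(h-1)}$. For each fixed $v$, the variables $M_a(v)$ and $S_v$ are independent, so Lemma 7 gives

$$\Pr\big[M_a(v)>h+[S_v]^+\big]\le e^{-h/2}\rho_a^d\,\mathbb E\{e^{-S_v/6}\}\le e^{-h/2}\rho_a^d(1-\epsilon/24)^{t-1-v}.$$

Summing over $v$,

$$\pi\le e^{-\theta(h-1)}+\frac{24}\epsilon e^{-h/2}\rho_a^d.$$

Lemma 5 gives $w\ge\frac\epsilon2e^{-\theta(d+2)}$. Inequality (9) still holds, and since $x_{max}\ge\epsilon$ it gives $w\ge\frac34\nu\rho_a^d$. By the choice of $h$,

$$\nu\pi\le w\Big(\frac2\epsilon e^{-(h-d-3)/3}+\frac{32}\epsilon e^{-h/2}\Big)\le\frac\epsilon2w.$$

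Substituting in (10) gives $H_i\le m+w=\ell_d(\mu)$. ∎

## Appendix C – Proof of Theorem 4

By breaking ties at random, give each price a quantile $R(t)$ that is uniform on $[0,1]$. For $\alpha\in[0,1]$, consider the capacity $s(t)+x_{max}1_{\{R(t)\le\alpha\}}$. Write $X_\alpha$, $m(\alpha)$, $\theta(\alpha)$, $g_b(\alpha)$, and $\ell_d(\alpha)$ for the corresponding quantities. The function $m$ is linear with slope $-x_{max}$. On each region where $m$ has constant sign, $\theta$ is nondecreasing in $|m|$.

Let $J=\lceil\log_2D\rceil$ and $b=40d$. Divide each sign region into cells according to whether $d\theta$ lies in

$$(0,1],\ (1,2],\ (2,4],\ \ldots,\ (2^{J-1},2^J],\ \text{or }(2^J,\infty].$$

The cells are intervals. Their endpoints define $k\le2J+4$ price classes.

We claim that if $\alpha'$ is the endpoint of the cell of $\alpha$ with the smaller $|m|$, then

$$g_b(\alpha')\le g_d(\alpha)+e^{-D}. \tag{11}$$

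By continuity of $g_b$, it suffices to prove this for $\alpha'$ in the same cell with $|m(\alpha')|\le|m(\alpha)|$. We use Lemma 5(a).

- In the last cell, $g_b(\alpha')\le1/(e^{40D}-1)\le e^{-D}$.
- In a middle cell, $\theta(\alpha')b\ge\theta(\alpha)(d+2)$, so $g_b(\alpha')\le g_d(\alpha)$.
- In the first cell, $\theta\le1/2$. Expanding the equation that defines $\theta$ gives $\mathbb E\{X^2\}/3\le|m|/\theta\le\mathbb E\{X^2\}$. Hence $\mathbb E\{X_{\alpha'}^2\}\le\mathbb E\{X_\alpha^2\}+2|m(\alpha)|\le2\mathbb E\{X_\alpha^2\}$. Since $\theta(d+2)\le2\theta d\le2$ and $e^y-1\le3.2y$ on $[0,2]$, we get $g_b(\alpha')\le\mathbb E\{X_\alpha^2\}/(20d)\le g_d(\alpha)$.

Use rule (3) with $F_i(t)=\max\{A(t)-1-ib,\,A(t-D)\}$ for $i\ge1$. Lemma 2(a) gives delay at most $D$.

At the upper boundary of class $i<k$, where class 0 ends at $\alpha=0$, apply Lemma 2(b) with the clipped walk of width $b$ and

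$$G(t)=\max\{A(t)-1-ib-W(t),\,A(t-D)\},$$

$$e(t)=o(t)+1_{\{A(t)-A(t-D)<1+kb\}}.$$

For a large enough $C$, the assumption $D\ge Cd\ln d$ implies $1+kb\le\epsilon D/2$. For $t\ge D$, Hoeffding's inequality then bounds the mean of the indicator by $f=e^{-\epsilon^2D/2}$.

Let $H(\alpha)$ be the upper time average of expected purchases at quantiles above $\alpha$. We have shown that, at every class boundary $\alpha'<1$,

$$H(\alpha')\le[m(\alpha')]^++g_b(\alpha')+f.$$

This also holds at $\alpha'=1$, where $H=0$.

Now let $\alpha$ be arbitrary, with $\alpha'$ as in (11).

- If $m(\alpha)<0$, then $\alpha'\le\alpha$ and $H(\alpha)\le H(\alpha')$.
- If $m(\alpha)>0$, then $\alpha'\ge\alpha$ and $H(\alpha)\le H(\alpha')+m(\alpha)-m(\alpha')$.
- If $m(\alpha)=0$, then $\alpha$ is itself a boundary, and (11) holds with $\alpha'=\alpha$ by Lemma 5(b).

In each case, (11) and Lemma 5(c) give

$$H(\alpha)\le[m(\alpha)]^++g_d(\alpha)+e^{-D}+f\le\ell_d(\alpha)+2f.$$

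Put $\alpha=\Pr[\gamma(t)\le p]$, integrate over $p\in[0,\gamma_{max}]$, and use Lemma 1. ∎
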